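# Finite-Difference Distributional HJB Equations Need More Than $\varepsilon^{-2}$ Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

The return distribution of a diffusion solves a distributional Hamilton-Jacobi-Bellman (HJB) equation, which Wiltzer, Meger and Bellemare proposed to approximate by storing $N$ quantiles at each point of a lattice of spacing $\varepsilon$. We determine how large $N$ must be. For smooth elliptic diffusions and nonzero smooth rewards, under a mild condition on the drift, the quantile fixed point converges to the true return distributions if and only if $N\varepsilon^2\to\infty$. With fewer atoms, the tail of the approximation either freezes or decays too quickly. For Brownian motion, no placement of the quantile levels improves the exponent, even if they are chosen state by state. Finally, in a minimum-time problem, we show that the mass assigned to an impossible return is given exactly by an Abelian sandpile.

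## 1. Introduction

Wiltzer et al. (2022) characterize the return distribution of a diffusion by a linear partial differential equation. To solve it, they combine the quantile representation of Dabney et al. (2018) with the finite-difference scheme of Munos & Bourgine (1997). Their reduction to $N$ scalar HJB equations suggests that $N$ can be chosen independently of the lattice spacing $\varepsilon$. Alhosh et al. (2025) study the quantile representation as $N$ grows, but for the continuum equation.

This paper asks how $N$ and $\varepsilon$ must be coupled. The fixed-point bound of Rowland et al. (2024), applied with a time step of order $\varepsilon^2$, gives an error of order $1/(N\varepsilon^2)$. That bound charges the worst projection error at every step, so it could well be pessimistic for a smooth diffusion. Existing examples do not settle this. Marthe et al. (2023) make each single projection error extremal, and the three-state example of arXiv:2612.18265 (Proposition 3) uses a transition too rare for $N$ quantiles to register.

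**An exact threshold.** We prove that $N\varepsilon^2\to\infty$ is necessary as well as sufficient. The lower bound holds for each individual diffusion and reward in a broad class. A consistent scheme therefore stores $\omega(\varepsilon^{-d-2})$ numbers, against $O(\varepsilon^{-d})$ for the value function.

**Arbitrary quantile levels.** One might hope to cancel the errors by shifting the levels or varying them between states. For Brownian motion, we show that every such choice still needs $N\ge c\,\varepsilon^{-2}$.

**An exact example.** With a constant cost per unit time, the scheme predicts that some episodes never end. We identify the probability of this prediction with the solution of a sandpile problem studied by Pegden & Smart (2020).

The closest known phenomenon is the stagnation of the heat equation under round-to-nearest arithmetic (Croci & Giles, 2023). Our setting adds two difficulties. Rounding a smooth profile creates second differences as large as the rounding unit, so a small true update need not freeze the scheme. Moreover, the scheme sometimes moves too quickly instead.

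## 2. Setting

We write $\mathsf H_x$ for the Hessian in $x$, $W_p$ for the Wasserstein distances, and $t^\pm=\max(\pm t,0)$.

### 2.1. Return distributions of diffusions

Let $\mathcal O\subset\mathbb R^d$ be bounded, open and convex, with closure $\mathcal X$. Under a fixed policy, the state follows $dX_t=\mu(X_t)dt+\sigma(X_t)dB_t$ until its exit time $T$ from $\mathcal O$. Put $\Sigma=\sigma\sigma^\top$ and $\mathscr L=\langle\mu,\nabla_x\rangle+\frac12\operatorname{Tr}(\Sigma\mathsf H_x)$.

**Assumption 1.** The functions $\mu,\sigma,r$ are smooth on $\mathbb R^d$ with bounded derivatives, and $r\not\equiv0$ on $\mathcal X$. The matrix $\Sigma$ is positive definite and satisfies $\Sigma_{ii}\ge\sum_{j\ne i}|\Sigma_{ij}|$.

The last condition makes the transition probabilities below nonnegative. Fix a discount $\gamma=e^{-\beta}\in(0,1)$. Let $\eta(x)$ be the law of $G=\int_0^T\gamma^tr(X_t)dt$ when $X_0=x$, and let $F(x,\cdot)$ be its CDF. The distributional HJB equation is
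$$\mathscr LF=(r(x)-\beta z)\,\partial_zF.\tag{1}$$

### 2.2. The finite-difference quantile scheme

Let $\mathcal O_\varepsilon=\mathcal O\cap\varepsilon\mathbb Z^d$, and let $Y$ consist of the vectors $\pm e_i$ and $\pm e_i\pm e_j$ with $i\ne j$. Define the rates
$$\lambda(x,\pm e_i)=\tfrac12\Big(\Sigma_{ii}-\sum_{j\ne i}|\Sigma_{ij}|\Big)+\varepsilon\mu_i^\pm,\qquad \lambda(x,\pm(e_i+e_j))=\tfrac12\Sigma_{ij}^+,\qquad\lambda(x,\pm(e_i-e_j))=\tfrac12\Sigma_{ij}^-,$$
and their sum $Q_\varepsilon(x)>0$. The lattice chain jumps from $x$ to $x+\varepsilon y$ with probability $p(x,y)=\lambda(x,y)/Q_\varepsilon(x)$, taking time $h(x)=\varepsilon^2/Q_\varepsilon(x)$. This is the chain used by Wiltzer et al., with the factor $\varepsilon$ on the drift that normalization requires. Its transition operator $P$ satisfies
$$Pu(x)-u(x)=\frac12\sum_{y\in Y}p(x,y)D_y^2u(x)+\frac{\varepsilon}{2Q_\varepsilon(x)}\sum_i\mu_i(x)\big(u(x+\varepsilon e_i)-u(x-\varepsilon e_i)\big),\tag{2}$$
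where $D_y^2u(x)=u(x+\varepsilon y)+u(x-\varepsilon y)-2u(x)$.

With $b_x(z)=h(x)r(x)+\gamma^{h(x)}z$, the finite-difference Bellman operator is
$$(\mathcal T\nu)(x)=\sum_yp(x,y)\,(b_x)_\sharp\nu(x+\varepsilon y),\qquad \nu=\delta_0\text{ off }\mathcal O_\varepsilon .$$
Its fixed point $\eta_\varepsilon$, with CDF $F_\varepsilon$, is the return distribution of the chain.

A mixture of $N$-atom distributions generally has more than $N$ atoms, so we impose the fixed-point equation on the quantiles. Let $q_\tau(\nu)=\inf\{z:F_\nu(z)\ge\tau\}$ and
$$\Pi\nu=\frac1N\sum_{k=1}^N\delta_{q_{\tau_k}(\nu)},\qquad\tau_k=\frac{k-1/2}{N}.$$
The map $\Pi\mathcal T$ contracts the supremal $W_\infty$ distance (Dabney et al., 2018). We denote its unique fixed point by $\hat\eta$ and its CDF by $\hat F$. For $\varepsilon\le1$, all these distributions are supported in one bounded interval.

## 3. A Threshold for Consistency

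Proofs that are not given in the text appear in Appendix A.

### 3.1. Counting Atoms

Let $U=N\hat F$, so that $U(x,z)$ counts the atoms of $\hat\eta(x)$ at or below $z$. Since $q_\tau(\nu)\le z$ exactly when $F_\nu(z)\ge\tau$, the fixed-point equation reads
$$U(x,z)=S\big[U(\cdot,b_x^{-1}(z))\big](x),\qquad Su=\operatorname{rd}(Pu),\qquad x\in\mathcal O_\varepsilon,\tag{3}$$
where $\operatorname{rd}(t)=\lfloor t+\frac12\rfloor$. The operator $S$ is monotone and commutes with adding integer constants.

**Proposition 1.** Let $M_\varepsilon(x)$ be the expected number of jumps before the chain leaves $\mathcal O_\varepsilon$. Then
$$\sup_z|\hat F(x,z)-F_\varepsilon(x,z)|\le\frac{M_\varepsilon(x)}{2N}=O\Big(\frac1{N\varepsilon^2}\Big).$$

*Proof.* The left side $e(x)$ vanishes off $\mathcal O_\varepsilon$, and (3) gives $e\le Pe+1/(2N)$ on $\mathcal O_\varepsilon$. Iterating proves the inequality. For $\chi=e^{Kx_1}$ with $K$ large and $\varepsilon$ small, we have $P\chi-\chi=h(\mathscr L\chi+O(\varepsilon))\ge c\varepsilon^2$. Optional stopping then gives $M_\varepsilon=O(\varepsilon^{-2})$. ∎

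This is the error accumulation argument of Rowland et al. (2024), written for CDFs.

### 3.2. The Threshold

Exact ties occur in (3), and the drift helps decide how they are broken. The next assumption lets us determine the outcome.

**Assumption 2.** At least one of the following holds.

(a) At each point of $\mathcal O$, the vector $\langle\mu,\nabla\rangle\mu$ is a multiple of $\mu$.

(b) There is a vector $e$ with $\langle\mu,e\rangle>0$ at every maximizer of $|r|$ on $\mathcal X$.

Case (a) covers zero, constant and radial drifts, and every drift when $d=1$. Case (b) holds whenever $|r|$ has a unique maximizer and $\mu$ is nonzero there. In particular, every diffusion satisfies Assumption 2 for some reward.

**Theorem 1 (Consistency Threshold).** Let Assumptions 1 and 2 hold. Along any sequence of pairs $(\varepsilon,N)$ with $\varepsilon\to0$,
$$\max_{x\in\mathcal O_\varepsilon}W_1(\hat\eta(x),\eta(x))\to0\quad\text{if and only if}\quad N\varepsilon^2\to\infty .$$

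### 3.3. Sticking and Slipping

Where $r(x)>\beta z$, the return $z$ plays the role of time in (1) and (3). To track $F$, the count $U$ must grow by about $Nh(r-\beta z)\partial_zF$ per step. Our first lemma finds places where this speed is positive but arbitrarily small.

**Lemma 1 (Slow Points).** Let Assumptions 1 and 2 hold, with $\max_{\mathcal X}r=\max_{\mathcal X}|r|$. For every $\delta>0$ there are a number $z_0$ and an open ball $B_0\subset\mathcal O$ such that $F$ is smooth near $B_0\times\{z_0\}$, and on that set
$$0\prec\mathsf H_xF\prec\delta I,\qquad0<(r-\beta z_0)\partial_zF<\delta .$$
Moreover, on that set either $\mu\equiv0$ or $\langle\mu,\nabla_xF\rangle$ never vanishes.

The scheme cannot produce such a speed. It either *sticks*, with no growth at all, or *slips*, growing too quickly. Sticking rests on the following construction.

**Lemma 2 (Rounding).** There are $\alpha,C>0$, depending only on $d$, with the following property. For every $f\in C^2(\mathbb R^d)$ with $\mathsf Hf\preceq\alpha I$, there is $v:\mathbb Z^d\to\mathbb Z$ such that $|v-f|\le C$ and
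$$v(w+y)+v(w-y)-2v(w)\le1\qquad\text{for all }w\in\mathbb Z^d,\ y\in Y.$$

The choice $v=\lfloor f\rfloor$ fails, since its second differences can equal $2$ however small $\alpha$ is. The bound $1$ keeps the first term of (2) at or below the rounding threshold $\frac12$, whatever the transition probabilities are.

Slipping is caused by plane waves. The next lemma holds whether $\operatorname{rd}$ breaks ties upward or downward.

**Lemma 3 (Plane Waves).** Let $\ell(x)=t+\langle\xi,x/\varepsilon\rangle$, and suppose $0<c\le\operatorname{dist}(\langle\xi,y\rangle,\mathbb Z)$ for all $y\in Y$. Then
$$\Theta_\xi(x):=\sum_yp(x,y)\lceil\langle\xi,y\rangle\rceil=\frac12+\frac{\varepsilon}{Q_\varepsilon(x)}\sum_i\mu_i(x)\Big(\lceil\xi_i\rceil-\frac12\Big),$$
and $S\lfloor\ell\rfloor\ge\lfloor\ell+c\rfloor$ wherever $\operatorname{rd}(\Theta_\xi)\ge1$.

*Proof.* The identity follows from (2), because $\lceil s\rceil+\lceil-s\rceil=1$ for $s\notin\mathbb Z$. Let $m=\lfloor\ell(x)+c\rfloor$. Then
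$$\lfloor\ell(x+\varepsilon y)\rfloor\ge m+\lfloor\langle\xi,y\rangle-c\rfloor=m-1+\lceil\langle\xi,y\rangle\rceil .$$
Hence $P\lfloor\ell\rfloor(x)\ge m-1+\Theta_\xi(x)$, and rounding gives the claim. ∎

## 4. Moving the Quantile Levels

For the rest of the paper, $X$ is standard Brownian motion. The chain is then simple random walk, with $h=\varepsilon^2/d$. Put $V_\infty=h/(1-\gamma^h)$. For $r\equiv\pm1$, the value $\pm V_\infty$ is the return of a walk that never exits. It has probability zero under both $\eta$ and $\eta_\varepsilon$.

We now allow arbitrary state-dependent levels $\tau_k(x)\in(\frac{k-1}N,\frac kN]$. These are exactly the levels for which $\Pi$ fixes every distribution with $N$ equally weighted atoms. The contraction property persists, and (3) holds with the monotone operator
$$Su(x)=\#\{k:N\tau_k(x)\le Pu(x)\}.$$

**Theorem 2 (Arbitrary Levels).** There is $c>0$, depending only on $\mathcal O$, such that the following holds whenever $N\varepsilon^2\le c$. For every choice of levels, there are a sign and a state $x$ such that, for the reward $r\equiv\pm1$, the distribution $\hat\eta(x)$ has mass at least $\frac13$ at $\pm V_\infty$.

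The $W_1$ error is then bounded below as well. Indeed, $\Pr(T>t)\le\frac16$ for $t=6\sup_x\mathbf E_xT$, so the error is at least $\gamma^t/(6\beta)$.

## 5. An Exact Example

Return to the midpoint levels and take $r\equiv-1$. Let $\Delta=2d(P-I)$ be the graph Laplacian. For constant rewards, (3) is the recursion that counts topplings in a parallel sandpile (Babai & Gorodezky, 2007; Bou-Rabee, 2022, Lemma 2.1). Its final state gives the mass of the impossible return.

**Theorem 3 (The Spurious Atom).** Suppose $2N\ge\max M_\varepsilon$. Then $N\hat\eta(x)(\{-V_\infty\})$ is the pointwise largest integer-valued function $v$ with
$$\Delta v\ge-d\ \text{ on }\mathcal O_\varepsilon,\qquad v\le0\ \text{ off }\mathcal O_\varepsilon.\tag{4}$$
If $\mathcal O$ is the unit ball, then uniformly in $x\in\mathcal O_\varepsilon$,
$$\hat\eta(x)(\{-V_\infty\})=\frac{1-|x|^2+O(\varepsilon)}{2N\varepsilon^2}=\frac{M_\varepsilon(x)+O(1/\varepsilon)}{2N}.$$

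Thus Proposition 1 is sharp, including its constant. With $\varepsilon=0.01$ and $N=10^4$, about half of the predicted episodes from the center of the disc never end.

On the square, the error has a fractal structure. Take $\mathcal O=(-1,1)^2$, $\varepsilon=1/n$ and $N\ge n^2$, so that $2N\ge\max M_\varepsilon$. Pegden & Smart (2020) study the least $u_n:\mathbb Z^2\to\mathbb Z$ with $\Delta u_n\le2$ in $n\mathcal O$ and $u_n\ge0$ outside. This is problem (4) for $-v$. They show that $n^{-2}u_n(nx)$ converges uniformly to a function $\bar u$ (Proposition 5). They also show that $\bar u$ is quadratic on each of countably many open pieces of full total measure, arranged like a Sierpinski gasket (Theorem 15). Consequently,
$$\hat\eta(x)(\{-V_\infty\})=\frac{-\bar u(x)+o(1)}{N\varepsilon^2}.$$
The Hessians of these pieces are determined by an Apollonian circle packing (Levine et al., 2017).

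## 6. Conclusion

Refining the lattice of the finite-difference quantile scheme does not lead to the true return distributions unless $N$ grows faster than $\varepsilon^{-2}$. For Brownian motion, moving the levels does not change this exponent.

Our results concern fixed points defined by quantiles. They do not cover projections that average atoms, or the entropically regularized JKO update that Wiltzer et al. use for learning. We also do not know whether Theorem 1 holds without Assumption 2, for example when the drift circulates along the level sets of a radial reward.

## A. Proofs

### A.1. Proofs of Results in §3

**Proof of Lemma 1.**

*Regularity.* Let $G_t=\int_t^T\gamma^{s-t}r(X_s)ds$. Then $G^k=k\int_0^T\gamma^{kt}r(X_t)G_t^{k-1}dt$. By induction and the Feynman-Kac formula, the moments $m_k(x)=\mathbf E_xG^k$, for $k\ge1$, are continuous on $\mathcal X$, vanish on $\partial\mathcal O$, and solve
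$$\mathscr Lm_k-k\beta m_k+krm_{k-1}=0 .$$
Hence $\eta$ is weakly continuous, and every polynomial $f$ satisfies
$$\mathscr L\!\int f\,d\eta(x)+\int(r(x)-\beta z)f'(z)\,\eta(x)(dz)=0 .$$
By $C^1$ approximation, this holds for all smooth $f$ in the sense of distributions on $\mathcal O$. Taking $f(z)=\int_z^\infty g$ for a test function $g$ shows that $F$ is a distributional solution of (1).

Hörmander (1967) shows that distributional solutions of $(\sum_iA_i^2+A_0)F=0$ are smooth wherever the vector fields $A_i$, including $A_0$, and their brackets span all directions. Here $A_1,\dots,A_d$ are the columns of $\sigma/\sqrt2$, which span the $x$-directions. The $z$-components of $A_0$ and $[A_i,A_0]$ are $\beta z-r$ and $-A_ir$. So $F$ is smooth off the set $\{r=\beta z,\ \nabla r=0\}$. It agrees everywhere there with its smooth version, by weak continuity in $x$ and right-continuity in $z$.

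*Choice of $z_0$.* Let $r^*=\max_{\mathcal X}r>0$ and $m(z)=\inf_xF(x,z)$, and consider $0<z<r^*/\beta$. With positive probability the diffusion stays for a long time where $r$ is close to $r^*$, so $m(z)<1$. On the other hand, $F(x,z)\to1$ as $x\to\partial\mathcal O$, since $m_2\to0$.

The function $m$ is nondecreasing with $\int m'\le1$, while $1/(r^*-\beta z)$ is not integrable near $r^*/\beta$. Given $\delta'>0$, we can therefore choose $z_0$, arbitrarily close to $r^*/\beta$, such that $m$ is differentiable at $z_0$ and
$$(r^*-\beta z_0)\,m'(z_0)<\delta'.$$
These choices form a set of positive measure, so by Sard's theorem we may also take $\beta z_0$ to be a regular value of $r$. Then $F$ is smooth near $\mathcal O\times\{z_0\}$.

At any minimizer of $F(\cdot,z_0)$ we have $\partial_zF=m'(z_0)$, $\nabla_xF=0$ and $\mathsf H_xF\succeq0$. By (1), $\frac12\operatorname{Tr}(\Sigma\mathsf H_xF)=\mathscr LF<\delta'$ there. For $\delta'$ small, both upper bounds of the lemma hold near the minimizers.

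*Strict positivity.* Let $\chi(x)=e^{K\langle e,x\rangle}+s|x|^2$, where $e$ is the vector of Assumption 2(b), or any nonzero vector in case (a). For $K$ large and then $s>0$ small, $\mathsf H\chi\succ0$ and $\mathscr L\chi>0$ on $\mathcal X$. In case (b), we also have $\langle\mu,\nabla\chi\rangle>0$ on $\{r>\beta z_0\}$, once $s$ is small and $z_0$ is close to $r^*/\beta$.

For small $t>0$, the function $F(\cdot,z_0)-t\chi$ has an interior minimum close to a minimizer of $F(\cdot,z_0)$. At this point,
$$\nabla_xF=t\nabla\chi,\qquad\mathsf H_xF\succeq t\,\mathsf H\chi\succ0,\qquad\mathscr LF\ge t\,\mathscr L\chi>0 .$$
By (1) and continuity, all four inequalities hold on a ball around it.

*The drift.* In case (b), $\langle\mu,\nabla_xF\rangle>0$ on a smaller ball. In case (a), we can pass to a smaller ball unless $\langle\mu,\nabla_xF\rangle$ vanishes identically. If it does, differentiating along $\mu$ gives $\mu^\top(\mathsf H_xF)\mu=0$, so $\mu\equiv0$ on the ball. ∎

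**Proof of Lemma 2.** We build a cone for each slope and glue the cones by taking minima. The gluing device is borrowed from Pegden & Smart (2013).

*Cones.* Let $Z$ be the set of sums of subsets of $Y$, and put $\psi(w)=\operatorname{dist}(w,Z)$ and $C_0=\max_{\zeta\in Z}|\zeta|$. Then $\psi$ is 1-Lipschitz, $\psi(0)=0$ and $\psi(w)\ge|w|-C_0$. For $\zeta\in Z$ and $y\in Y$, one of $\zeta\pm y$ lies in $Z$. Therefore
$$\min\{\psi(w+y),\psi(w-y)\}\le\psi(w).\tag{5}$$

For $\xi\in\mathbb R^d$, let $\theta(\xi)$ be half the smallest nonzero value of $\operatorname{dist}(\langle\xi,y\rangle,\mathbb Z)$ over $y\in Y$, or $\frac14$ if there is none. Consider the function
$$w\mapsto\lfloor t+\langle\xi,w\rangle+\theta(\xi)\psi(w)\rfloor .$$
Its second difference along $y$ is at most
$$\lceil\langle\xi,y\rangle+s_+\rceil+\lceil-\langle\xi,y\rangle+s_-\rceil,\qquad s_\pm=\theta(\xi)\big(\psi(w\pm y)-\psi(w)\big),$$
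where $|s_\pm|\le2\theta(\xi)\le\frac12$. If $\langle\xi,y\rangle\notin\mathbb Z$, this is at most $\lceil\langle\xi,y\rangle\rceil+\lceil-\langle\xi,y\rangle\rceil=1$. Otherwise it equals $\lceil s_+\rceil+\lceil s_-\rceil$, which is at most $1$ by (5).

*Gluing.* The function $\theta$ is positive and $\mathbb Z^d$-periodic. By compactness of the torus, there is $\theta_0>0$ such that every vector lies within $\theta(\xi)/2$ of some $\xi$ with $\theta(\xi)\ge\theta_0$. For each $w_0\in\mathbb Z^d$, choose such a $\xi$ for the vector $\nabla f(w_0)$, and set
$$v_{w_0}(w)=\lfloor f(w_0)+\langle\xi,w-w_0\rangle+\theta(\xi)\psi(w-w_0)\rfloor .$$
Choose $R$ with $\theta_0(R-2)/2>C_0+2$, and let $\alpha=2/R^2$. Taylor's theorem gives
$$v_{w_0}(w)-f(w)\ge\tfrac12\theta_0|w-w_0|-C_0-2\qquad\text{for }|w-w_0|\le R.\tag{6}$$

Define $v(w)=\min_{|w_0-w|\le R}v_{w_0}(w)$. Since $v_w(w)\le f(w)$, we have $f-C_0-2\le v\le f$. By (6), a minimizing $w_0$ satisfies $|w-w_0|<R-2$. Hence $v(w\pm y)\le v_{w_0}(w\pm y)$ while $v(w)=v_{w_0}(w)$, so $v$ inherits the bound on second differences. ∎

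**Proof of Theorem 1.**

*Sufficiency.* The chain is locally consistent with the diffusion. Its time interpolation therefore converges in law to $X$ whenever the starting points converge (Kushner & Dupuis, 2001, Chapter 10). A nondegenerate diffusion leaves a closed convex set as soon as it reaches the boundary, so the exit times converge jointly. By compactness, $\max_xW_1(\eta_\varepsilon(x),\eta(x))\to0$. Proposition 1 completes this direction.

*Necessity, Step 1: reductions.* Suppose that the error tends to zero along a subsequence with $N\varepsilon^2\le\kappa<\infty$. Passing to a further subsequence, assume $N\varepsilon\to\nu\in[0,\infty]$.

Replacing $r$ by $-r$ and $U(x,z)$ by $N-U(x,-z)$ preserves (3), except that ties are then broken downward. We may thus assume $\max r=\max|r|$, provided we allow either tie rule.

Fix $\xi^*$ with $c^*=\min_y\operatorname{dist}(\langle\xi^*,y\rangle,\mathbb Z)>0$. Apply Lemma 1 with
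$$\delta=\min\Big\{\frac\alpha\kappa,\ \frac{c^*\min_{\mathcal X}Q_0}{4\kappa}\Big\}.$$
Near $B_0\times\{z_0\}$ the function $F$ is smooth, and $U$ is monotone in $z$. Convergence in $W_1$ therefore gives $U/N\to F$ locally uniformly there. Since $\partial_zF>0$, this forces $N\to\infty$.

*Step 2: two impossible alternatives.* For any $x_0\in B_0$, write $g=\nabla_xF(x_0,z_0)$ and $f_0=\partial_zF(x_0,z_0)$, and put
$$\omega=\frac{r(x_0)-\beta z_0}{Q_0(x_0)}>0,\qquad c_\varepsilon=4\omega f_0N\varepsilon^2\le c^*,$$
$$\phi^-(x)=F(x_0,z_0)+\langle g,x-x_0\rangle,\qquad\phi^+(x)=\phi^-(x)+\tfrac\delta2|x-x_0|^2 .$$
Let $B\subset B'$ be the closed balls about $x_0$ of radii $\rho$ and $2\rho$. For small $\rho$, we have $\phi^-<F(\cdot,z_0)<\phi^+$ on $B'\setminus\{x_0\}$, and $\partial_zF>0$ on $B'\times[z_0-\rho,z_0+\rho]$.

Moreover, $z-b_x^{-1}(z)=\varepsilon^2(r(x)-\beta z)/Q_0(x)+O(\varepsilon^3)$. For small $\rho$ and $\varepsilon$, equation (3) and monotonicity give
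$$S[U(\cdot,z-2\omega\varepsilon^2)]\le U(\cdot,z)\le S[U(\cdot,z-\tfrac12\omega\varepsilon^2)]\quad\text{on }B,\text{ for }|z-z_0|\le\rho.\tag{7}$$
We claim that neither of the following can hold along the subsequence.

- **Stick.** There are integer-valued $v$ with $v/N\to\phi^+$ uniformly on $B'$ and $Sv\le v$ on $B$.
- **Slip.** There are affine $\ell$ with $\ell/N\to\phi^-$ uniformly on $B'$ and $S\lfloor\ell+t\rfloor\ge\lfloor\ell+t+c_\varepsilon\rfloor$ on $B$ for all real $t$.

Suppose Stick holds. Choose $s>0$ so that $\phi^+-2s$ dominates $F(\cdot,z_0-\rho)$ on $B'$ and dominates $F(\cdot,z_0)$ on $B'\setminus B$. Put $v'=v-\lfloor sN\rfloor$. For small $\varepsilon$, the bound $U(\cdot,z)\le v'$ holds on $B'$ when $z\le z_0-\rho$, and on $B'\setminus B$ when $z\le z_0$. The right inequality in (7) extends it, in steps of $\frac12\omega\varepsilon^2$, to all of $B'$ for $z\le z_0$. In the limit, $F(x_0,z_0)\le F(x_0,z_0)-s$, a contradiction.

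Suppose Slip holds. Subtracting $o(N)$ from $\ell$, we may assume $\ell\le U(\cdot,z_0)$ on $B'$. Put $z_n=z_0+2n\omega\varepsilon^2$, so that $nc_\varepsilon/N=2f_0(z_n-z_0)$. Fix a small $\zeta>0$. Since $F(\cdot,z_0)-\phi^-$ is bounded away from zero on $B'\setminus B$, the bound
$$\lfloor\ell+nc_\varepsilon\rfloor\le U(\cdot,z_n)$$
holds there whenever $z_n\le z_0+\zeta$ and $\varepsilon$ is small. The left inequality in (7) extends it to $B$ by induction on $n$. In the limit, $F(x_0,z_0+\zeta)\ge F(x_0,z_0)+2f_0\zeta$ for all small $\zeta$. This contradicts $\partial_zF(x_0,z_0)=f_0>0$.

It remains to show that one alternative holds for some $x_0$ and all small $\rho$.

*Step 3: the case $\nu=\infty$.* Take any $x_0\in B_0$.

Suppose first that $\langle\mu(x_0),g\rangle>0$, or that $\mu\equiv0$ on $B_0$ and ties go up. Let $\xi=\lfloor N\varepsilon g\rfloor+\xi^*$, with the floor taken coordinatewise. Then $\xi/(N\varepsilon)\to g$, and the formula for $\Theta_\xi$ gives $\operatorname{rd}(\Theta_\xi)\ge1$ on $B$. Since $c_\varepsilon\le c^*$, Lemma 3 gives Slip.

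By Lemma 1, the only other possibilities are that $\langle\mu(x_0),g\rangle<0$, or that $\mu\equiv0$ on $B_0$ and ties go down. Apply Lemma 2 to $f(w)=N\phi^+(\varepsilon w)$, whose Hessian is $N\varepsilon^2\delta I\preceq\alpha I$, and regard $v$ as a function on $\varepsilon\mathbb Z^d$. By (2),
$$Pv-v\le\frac12+\frac{N\varepsilon^2}{Q_\varepsilon}\Big(\langle\mu,\nabla\phi^+\rangle+O\Big(\frac{|\mu|}{N\varepsilon}\Big)\Big).$$
On $B$, the right side is less than $\frac12$ in the first case and equal to $\frac12$ in the second. In both cases $Sv\le v$, so Stick holds.

*Step 4: the case $\nu<\infty$.* The map $\nabla_xF(\cdot,z_0)$ is open on $B_0$. Hence there is a smaller ball on which each $\langle\nabla_xF,y\rangle$ stays in the interior of a compact interval $I_y$ containing neither $0$ nor any $t$ with $\nu t\in\mathbb Z\setminus\{0\}$. For small $\varepsilon$ and all $t\in I_y$, the integer $k_y=\lceil N\varepsilon t\rceil$ is independent of $t$ and $\varepsilon$, and
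$$\operatorname{dist}(N\varepsilon t,\mathbb Z)\ge c\,N\varepsilon\ge c_\varepsilon$$
for a constant $c>0$.

Choose $x_0$ in this ball so that, near $x_0$, the continuous function $\sum_i\mu_i(k_{e_i}-\frac12)$ is positive, negative, or identically zero. With $\xi=N\varepsilon g$, the value $\operatorname{rd}(\Theta_\xi)\in\{0,1\}$ is then constant on $B$ and independent of small $\varepsilon$.

If this value is $1$, Lemma 3 gives Slip. If it is $0$, take $v=\lfloor N\phi^+\rfloor$. For small $\rho$ we have $\langle\nabla\phi^+,y\rangle\in I_y$ on $B'$, so $v(x+\varepsilon y)-v(x)\le k_y$ on $B$. Thus $Pv-v\le\Theta_\xi$, and Stick holds. ∎

### A.2. Proofs of Results in §4 and §5

**Lemma 4.** For any levels as in §4, the following hold for integer-valued $u$ and $v$.

(i) Let $r\equiv-1$. If $v\le N$, $v\le0$ off $\mathcal O_\varepsilon$, and $Sv\ge v$ on $\mathcal O_\varepsilon$, then at least $v(x)$ atoms of $\hat\eta(x)$ equal $-V_\infty$.

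(ii) Let $r\equiv1$. If $u\ge0$, $u\ge N$ off $\mathcal O_\varepsilon$, and $Su\le u$ on $\mathcal O_\varepsilon$, then at least $N-u(x)$ atoms of $\hat\eta(x)$ equal $V_\infty$.

*Proof.* The map $b=b_x$ does not depend on $x$, and all atoms lie in $[-V_\infty,V_\infty]$. In case (i), $U(\cdot,z)\ge v$ for $z\ge V_\infty$. By (3), this inequality passes from $z$ to $b(z)$, and $b^n(z)\downarrow-V_\infty$. In case (ii), start from $U(\cdot,z)=0\le u$ for $z<-V_\infty$ and use $b^n(z)\uparrow V_\infty$. ∎

**Proof of Theorem 2.** We obtain barriers by minimizing energies of the kind used for symmetric threshold networks (Hopfield, 1982).

*Two minimizers.* Let $n_k(x)=\lceil2dN\tau_k(x)\rceil$, and let $A_u(x)$ be the sum of $u$ over the $2d$ neighbors of $x$. For integer-valued $u$ and $1\le k\le N$, we have $Su(x)\ge k$ exactly when $A_u(x)\ge n_k(x)$. Define
$$J_x(k)=\sum_{i=1}^k\Big(n_i(x)-2di+d-\tfrac12\Big),$$
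so that $|J_x|\le dN$. For $\{0,\dots,N\}$-valued functions that are constant off $\mathcal O_\varepsilon$, put
$$E^\pm(u)=\frac12\sum_{\text{edges }\{x,x'\}}(u(x)-u(x'))^2+\sum_{x\in\mathcal O_\varepsilon}\Big(J_x(u(x))\pm\frac{u(x)}4\Big).$$
Raising $u(x)$ from $k-1$ to $k$ changes $E^\pm$ by
$$n_k(x)-A_u(x)-\tfrac12\pm\tfrac14 .$$

Let $u$ minimize $E^+$ with exterior value $N$, and let $v$ minimize $E^-$ with exterior value $0$. If $u(x)=k-1<N$, minimality gives $A_u(x)<n_k(x)$, so $Su\le u$. If $v(x)=k>0$, minimality and integrality give $A_v(x)\ge n_k(x)$, so $Sv\ge v$. By Lemma 4, it suffices to rule out that $u>2N/3$ and $v<N/3$ everywhere.

*Exchanging the minimizers.* Suppose this is so, and put $D=u-v\in(N/3,N]$. Fix a cube in $\mathcal O$ and a concentric inner cube occupying a fraction $1-s$ of it. Let $\varphi$ be an $L$-Lipschitz function equal to $\pi$ on the inner cube and to $0$ outside the outer one. Set
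$$u'=\tfrac12(u+v+D\cos\varphi),\qquad v'=\tfrac12(u+v-D\cos\varphi).$$
Round $u'$ to an adjacent integer at each site, independently and without bias, keeping $u'+v'=u+v$. Both functions lie between $v$ and $u$ and have the required exterior values. We bound the expected change in $E^+(u)+E^-(v)$.

Before rounding, each edge on which $\varphi$ is not identically zero contributes at most $\frac14N^2L^2\varepsilon^2$. This follows from the parallelogram identity and
$$(D_1\cos\varphi_1-D_2\cos\varphi_2)^2\le|D_1e^{i\varphi_1}-D_2e^{i\varphi_2}|^2\le(D_1-D_2)^2+D_1D_2(\varphi_1-\varphi_2)^2 .$$
At each site between the cubes, rounding adds at most $d/2$ to the expected edge terms, and the site terms grow by at most $4dN$. At each site of the inner cube, $u$ and $v$ are exchanged, so the site terms change by $-D/2<-N/6$.

For small $\varepsilon$, at most a fraction $2s$ of the sites of the outer cube lie between the cubes. The expected change per site of the outer cube is therefore at most
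$$N\Big(\frac d2L^2N\varepsilon^2+10ds-\frac{1-2s}6\Big).$$
Choose $s$ small, which fixes $L$, and then $c$ small. The hypothesis $N\varepsilon^2\le c$ forces $\varepsilon$ to be small and makes this expression negative. That contradicts the minimality of $u$ and $v$. ∎

**Proof of Theorem 3.** Let $v^*=U(\cdot,-V_\infty)$, which counts the atoms at $-V_\infty$. Since $b$ fixes $-V_\infty$, equation (3) gives $v^*=\lfloor Pv^*+\frac12\rfloor$ on $\mathcal O_\varepsilon$. Hence $v^*$ satisfies (4).

Conversely, let an integer-valued $v$ satisfy (4). Then $v\le Pv+\frac12$ on $\mathcal O_\varepsilon$. This gives $v\le M_\varepsilon/2\le N$ and $Sv\ge v$, so $v\le v^*$ by Lemma 4(i).

On the unit ball, optional stopping applied to $|x|^2$ gives
$$1-|x|^2\le\varepsilon^2M_\varepsilon(x)\le(1+\varepsilon)^2-|x|^2 .$$
Together with $v^*\le M_\varepsilon/2$, this proves the upper bound. For the lower bound, let $\varepsilon\le d^{-1/2}$ and take
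$$v(\varepsilon w)=\Big\lfloor\tfrac12\big(\varepsilon^{-2}-\sqrt d\,\varepsilon^{-1}\big)\Big\rfloor-\sum_{i=1}^d\frac{w_i(w_i+1)}2 .$$
This function is integer-valued, satisfies $\Delta v=-d$, and is nonpositive when $|w|\ge1/\varepsilon$. Hence
$$v^*(x)\ge v(x)=\frac{1-|x|^2-O(\varepsilon)}{2\varepsilon^2}.$$
∎
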